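# THE UNDECIDABILITY OF DERIVATIVE CONDITIONS FOR A GLOBAL CONSTRAINED MINIMIZER IN A BOX

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite list of strict polynomial inequalities on the bordered Hessian matrix may or may not force a constrained local minimizer to be global in a box. It is shown that no algorithm decides which lists do so, and that those which do cannot even be enumerated. This holds for one equality constraint and a fixed, large number of variables, under all the hypotheses of McCormick's existence theorem, and for polynomial problem functions. The same is proved for the lists of inequalities on a Jacobian matrix which, like those of Gale and Nikaidô, make a mapping one-to-one in every box.

## 1. Introduction

In [1] McCormick gave a test for the existence of an isolated local minimizer of the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\in C_x, \tag{1}$$

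where $C_x\subset\mathbb R^n$ is compact and convex, and $f,h$ are twice continuously differentiable near $C_x$. One constraint is enough for the present purpose. Put $L=f-\alpha h$, $z=(x,\alpha)$ and $a(z)=(\nabla_xL,-h)$. The derivative of $a$ is the bordered matrix

$$a'(z)=\begin{pmatrix}H&-A^T\\-A&0\end{pmatrix},\qquad H=\nabla^2_{xx}L(x,\alpha),\quad A=h'(x). \tag{2}$$

Choose a right inverse $h'(x)^\#$ of $h'(x)$. Let $C_\alpha$ be the convex hull of the numbers $f'(x)h'(x)^\#$, $x\in C_x$, and let $C=C_x\times C_\alpha$. The hypotheses of [1, Theorem 1] are:

(i) $h'\ne0$ in $C_x$;

(ii) the null space of $h'$ has a continuously differentiable basis;

(iii) $H$ is positive definite on that null space for every $z\in C$;

(iv) a point $z_0=(x_0,f'(x_0)h'(x_0)^\#)$ is interior to $C$, and $N(z_0)=\{z_0-a'(z)^{-1}a(z_0)\mid z\in C\}$ is contained in $C$.

They imply that $a$ has a zero $z^*=(x^*,\alpha^*)$ in the convex hull of $N(z_0)$, and that $x^*$ is an isolated local minimizer. To conclude that $x^*$ is global, [1, Theorem 3] adds hypotheses on averages of the derivatives along segments.

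The inclusion in (iv) cannot be weakened if one knows only $a(z_0)$ and a set of nonsingular matrices containing $a'(C)$. Indeed, every matrix of that set is the derivative of an affine mapping consistent with this knowledge. It is natural to seek an equally final test for globality, particularly when $C_x$ is a *box*, that is, a product of compact intervals. For boxes there is reason to look beyond averaging. Gale and Nikaidô [2] proved that a mapping is one-to-one in a box if all principal minors of its derivative are positive, although an average of such matrices can be singular.

In this paper it is shown that no final test exists. A *condition* will mean a finite list of strict polynomial inequalities, with rational coefficients, in the entries of a matrix. It is identified with the open set which it defines.

- A condition on square matrices is *univalent* if every $C^1$ mapping whose derivative satisfies it throughout a box is one-to-one in that box.
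- A condition on the matrices (2) is *sufficient* if, whenever $C_x$ is a box, (i)–(iv) hold, and $a'$ satisfies the condition throughout $C$, every zero of $a$ in $C$ gives a global minimizer of (1).

For a certain fixed $n$, neither the univalent nor the sufficient conditions are recursively enumerable.

Many particular conditions are known. Univalence is surveyed in [3], exact matrix criteria for several classes of mappings are given in [4], and exclusion regions for constrained minimizers are constructed in [5]. The closest lower bound known to the writer is the NP-hardness of checking that an interval matrix is nonsingular [6], which is the univalence question for a box of matrices.

The use of oscillating functions to carry Diophantine undecidability into analysis goes back to Richardson [7] and Adler [8]; see also [9]. Those works allow transcendental data or exact differential equations. Here the data can be polynomials, the inequalities are strict, and they mention neither the point $z$ nor the value $a(z)$. These quantities must be recovered from the derivative alone. This is done in the mean, in the manner of the rigidity estimates begun by John [10].

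Section 2 contains the construction. It is applied to equations in Section 3 and to Problem (1) in Section 4. Section 5 treats one inequality constraint with a large multiplier. Section 6 discusses the role of the box and the limits of the result.

## 2. Strict Inequalities on a Derivative: Preliminary Lemmas

Two published results are used.

The first is the negative solution of Hilbert's tenth problem, in the form given by a universal Diophantine equation [11]. There is an integer $k$ such that, among the integer polynomials of degree at most four in $k$ unknowns, those with no zero in $\mathbb Z^k$ do not form a recursively enumerable set. Throughout, $P$ is an integer polynomial of degree at most four in $k$ unknowns, and $|P|$ is the sum of the absolute values of its coefficients.

The second is the inequality of Nečas; see [12]. Let $\Omega$ be a bounded connected Lipschitz domain. Write $\|\cdot\|_{-r}$ for the norm of $H^{-r}(\Omega)$, the dual of $H_0^r(\Omega)$, and $\|\cdot\|$ for the $L^2$ norm. For $r=0,1$ and $v\in H^{-r}(\Omega)$,

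$$\inf_{c\ \mathrm{constant}}\|v-c\|_{-r}\le K\|\nabla v\|_{-r-1}. \tag{3}$$

It will be applied to parallelograms $\Omega=T(-\tfrac12,\tfrac12)^2$ in the plane of $u=(u_1,u_2)$, where $T$ and $T^{-1}$ have norm at most $\Lambda$. A linear change of variables shows that $K$ depends only on $\Lambda$. Through Lemma 3, the constants in $O(\cdot)$ depend only on $\Lambda$ and $k$. The mean over $\Omega$ is written $\langle\cdot\rangle$. Put

$$\Xi(\xi)=\begin{pmatrix}\xi_1&0\\0&\xi_2\\ \xi_2&\xi_1\end{pmatrix}.$$

**Lemma 1.** Let $v,\xi,E$ be continuous on $\overline\Omega$.

(a) If $vI+E$ is the derivative of a mapping into $\mathbb R^2$ or $\mathbb C^2$, then $\|v-\langle v\rangle\|=O(\|E\|)$.

(b) If $\Xi(\xi)+E$ is the derivative of a mapping into $\mathbb R^3$, then $\|\xi-cu-\langle\xi\rangle\|=O(\|E\|)$ for some real $c$.

**Proof:** If a row $(v_1,v_2)$ plus a row of $E$ is a derivative, equality of mixed distributional derivatives gives
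$$\|\partial_2v_1-\partial_1v_2\|_{-1}=O(\|E\|).$$
In (a) this bounds both $\partial_1v$ and $\partial_2v$, and (3) applies.

In (b) it bounds $\partial_2\xi_1$, $\partial_1\xi_2$ and $\partial_1\xi_1-\partial_2\xi_2$. Put $g=\partial_1\xi_1$. Then
$$\partial_2g=\partial_1(\partial_2\xi_1),\qquad \partial_1g=\partial_2(\partial_1\xi_2)+\partial_1(\partial_1\xi_1-\partial_2\xi_2),$$
so $\|\nabla g\|_{-2}=O(\|E\|)$. By (3), $\|g-c\|_{-1}=O(\|E\|)$ for some $c$. All four first derivatives of $\xi-cu$ are therefore $O(\|E\|)$ in $H^{-1}$. Apply (3) again, noting that $\langle u\rangle=0$. ∎

Let $R$ be a positive integer, and let $j$ run over $0,\dots,k$. Consider vectors $w=(\sigma,\nu_j,\xi,\lambda_j,\mu_j)$, with $\sigma,\nu_j$ real, $\xi\in\mathbb R^2$, and $\lambda_j,\mu_j$ complex. Let $G(w)$ be the matrix with two columns obtained by stacking the blocks

$$\sigma I,\qquad \nu_jI,\qquad \Xi(\xi),\qquad (\mu_j,\ 0),\qquad \begin{pmatrix}\xi_1\mu_j+\lambda_j&0\\ \xi_2\mu_j&\lambda_j\end{pmatrix}. \tag{4}$$

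A complex row counts as two real rows, so there are $m=8k+13$ rows. Every real coordinate of $w$ occurs as an entry of $G(w)$.

Let $W$ be the set of $w$ satisfying, for all $j$ and all integers $l$ with $|l|\le2R$,

$$\sigma>0,\quad 8|P|\sigma<1,\quad |\xi_1|,|\xi_2|<2,\quad |\nu_j|,|\lambda_j|,|\mu_j|<1, \tag{5}$$

$$|\sigma\mu_j-i\nu_j\lambda_j|<\sigma^{16}, \tag{6}$$

$$|\lambda_j-\sigma^2|^2<(\xi_1-l/R)^2+\sigma^{32}, \tag{7}$$

$$6R\sigma<\nu_0<7R\sigma,\qquad |P(\nu_1/\nu_0,\dots,\nu_k/\nu_0)|<\tfrac12. \tag{8}$$

After squaring and clearing denominators these are strict polynomial inequalities. They imply $\sigma<1/R$.

The design is as follows. By Lemma 1, $\xi$ must be nearly affine. If it is not nearly constant, (6) makes each $\lambda_j$ oscillate, and (7) makes it complete a whole number of turns while $\xi_1$ advances by $1/R$. By (8) the numbers of turns form a zero of $P$.

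**Lemma 2.** Suppose $P$ has an integer zero. For every $R$ there is a polynomial mapping $U:\mathbb R^2\to\mathbb R^m$ such that, in $[-1,1]^2$,
$$U'(u)=G(w(u)),\qquad w(u)\in W,\qquad \xi(u)=u.$$
In this square $U,U',U''$ are bounded by a number depending only on $k$.

**Proof:** Let $P(q_1,\dots,q_k)=0$ and $q_0=1$. For a small constant $\sigma>0$ put
$$\nu_j=2\pi R\sigma q_j,\qquad \lambda_j=\sigma^2e^{i\nu_ju_1/\sigma},\qquad \mu_j=d\lambda_j/du_1,$$
$$U=\bigl(\sigma u;\ \nu_ju;\ \tfrac12u_1^2,\tfrac12u_2^2,u_1u_2;\ \lambda_j;\ \lambda_ju\bigr).$$
Then $U'=G(w)$ with $\xi=u$. Conditions (5) and (8) hold when $\sigma$ is small, and the left side of (6) vanishes. Condition (7) holds because $\lambda_j(l/R)=\sigma^2$ and $|\lambda_j'|<1$. Also $|\lambda_j''|=\nu_j^2<1$, which gives the bounds.

Now replace each $\lambda_j$ by a polynomial close to it in $C^2[-1,1]$, keeping $\mu_j=\lambda_j'$. Since $W$ is open, all these properties persist. ∎

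**Lemma 3.** Suppose $P$ has no integer zero, and $R$ is large enough in terms of $\Lambda$ and $k$. Let $w:\overline\Omega\to W$ be continuous, and let $U$ be a $C^1$ mapping on $\overline\Omega$ with $|U'-G(w)|\le\Lambda\sigma^{16}$. Then $\|\xi-\langle\xi\rangle\|=O(1/R)$.

**Proof:** Put $E=U'-G(w)$, $s=\langle\sigma\rangle$, $\hat\nu_j=\langle\nu_j\rangle$ and $b=\langle\xi\rangle$. Note that $0<s<1/R$.

*The size of the error.* Lemma 1(a) gives $\|\sigma-s\|=O(\|\sigma^{16}\|)$. On the other hand,
$$\|\sigma^{16}\|\le O(s^{16})+16R^{-15}\|\sigma-s\|.$$
For large $R$ the last term can be absorbed, so $\|\sigma^{16}\|$ and $\|E\|$ are $O(s^{16})$. By Lemma 1 there is a real $c$ such that, with $X=cu+b$,

$$\|\sigma-s\|+\sum_j\|\nu_j-\hat\nu_j\|+\|\xi-X\|=O(s^{16}). \tag{9}$$

Since $\xi$ is bounded, $c=O(1)$. The square $[-r,r]^2$, $r=1/(4\Lambda)$, lies in $\Omega$. If $|c|r<2/R$, the lemma follows from (9). Assume then that $|c|r\ge2/R$. An integer zero of $P$ will be produced.

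*The oscillation.* Fix $j$. Let $F$ and $\Psi$ be the components of $U$ which correspond to the last two blocks of (4). Then
$$(\Psi-FX)'=(\lambda_j-cF)I+(\xi-X)(\mu_j,\ 0)+O(|E|).$$
By Lemma 1(a), there is a $C^1$ function $v=cF+\text{constant}$ with $\|\lambda_j-v\|=O(s^{16})$. By (5) and (9), the function $s\,\partial_1v-ic\hat\nu_jv$ differs from $c(\sigma\mu_j-i\nu_j\lambda_j)$ by $O(s^{16})$ in $L^2$. By (6) it is itself $O(s^{16})$ in $L^2$.

Let $V(t)$ be the mean of $v(t,u_2)$ over $|u_2|\le r$. Put $\omega=c\hat\nu_j/s$ and $Z(t)=e^{-i\omega t}V(t)$. It follows that

$$\int_{-r}^r|Z'(t)|\,dt=O(s^{15}). \tag{10}$$

*The number of turns.* Since $|b_1|<2$ and $|c|r\ge2/R$, there are $t_0,t_1\in[-r,r]$ at which $ct+b_1$ takes two consecutive values $l/R$, $(l+1)/R$ in $[-2,2]$. Let $t_*$ be either of them. By (7),
$$|v(u)-s^2|\le|c|\,|u_1-t_*|+g(u),$$
where
$$g=|v-\lambda_j|+|\sigma^2-s^2|+|\xi_1-X_1|+\sigma^{16},\qquad \|g\|=O(s^{16}).$$

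Take a subinterval of $[-r,r]$ of length $s^8$ containing $t_*$. At some $t$ in it, the mean of $g(t,u_2)$ over $|u_2|\le r$ is $O(s^8)$. There $V(t)=s^2+O(s^8)$. Because $\omega=O(1/s)$,
$$Z(t)=s^2e^{-i\omega t_*}+O(s^8).$$
Comparison of the two choices of $t_*$ by means of (10) gives $|e^{i\omega(t_1-t_0)}-1|=O(s^6)$. But $\omega(t_1-t_0)=\hat\nu_j/(Rs)$. Hence there is an integer $q_j=O(1/s)$ with
$$\hat\nu_j/(Rs)=2\pi q_j+O(s^6).$$

*The zero of $P$.* By (9) there is a point of $\Omega$ at which $\sigma-s$ and all the $\nu_j-\hat\nu_j$ are $O(s^{16})$. At this point $\nu_j/(R\sigma)=2\pi q_j+O(s^6)$. The first part of (8) forces $q_0=1$. Consequently
$$|\nu_j/\nu_0-q_j|=O(s^5),$$
which is at most $\sigma^4$ when $R$ is large.

The ratios are less than $1/(6\sigma)$ in absolute value, so the $q_j$ are less than $1/\sigma$ in absolute value. Thus $P(q_1,\dots,q_k)$ differs from the value of $P$ in (8) by at most $4|P|\sigma^{-3}\sigma^4<\tfrac12$. It is an integer of absolute value less than one, hence zero. This is a contradiction. ∎

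A box may be arbitrarily thin, whereas Lemma 3 needs a parallelogram of bounded shape. This difficulty is met by placing the $u$ plane obliquely. Put $n=m+2$, and introduce in $\mathbb R^n$ the coordinates

$$u=\tfrac12(x_1-x_3,\ x_2-x_3),\qquad y=(x_1+x_2+x_3,\ x_4,\dots,x_n)\in\mathbb R^m. \tag{11}$$

From now on lengths, derivatives and matrices are taken in the coordinates $(u,y)$, and a vector is written $d=(d_u,d_y)$. *Boxes still refer to the coordinates $x$.* The change (11) is linear, rational and invertible, so it carries conditions into conditions and preserves (i)–(iv).

On the cube $Q=\{x:|x_i|\le1\text{ for all }i\}$ one has $u\in[-1,1]^2$. Points with $y=0$ and $|u_1|+|u_2|\le\tfrac12$ are interior to $Q$. The constants in $O(\cdot)$ will henceforth depend only on $k$.

Given an $m$ by $n$ matrix $B$, read a vector $w(B)$ from its first two columns, using fixed positions at which the coordinates of $w$ occur in $G(w)$. Write $\sigma(B)$ and $\xi(B)$ for the corresponding parts of $w(B)$. Define the condition

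$$\mathcal G=\{B\mid w(B)\in W,\ \ |B-(G(w(B)),\,0)|<\sigma(B)^{16}\}, \tag{12}$$

where the Frobenius norm is used. It is bounded independently of $P$ and $R$.

**Lemma 4.** There is a rational $\gamma\in(0,\tfrac12]$, and for every $\varepsilon>0$ an integer $R$, both independent of $P$, with the following property. Suppose $P$ has no integer zero, and $U$ is $C^1$ with $U'\in\mathcal G$ throughout a box. Let $x$ and $x+d$ be distinct points of the box with $|d_y|\le\gamma|d|$. Then there are a segment from $\tilde x$ to $\tilde x+\tilde d$ in the box, and a point $b\in[-2,2]^2$, such that

$$|\tilde x-x|\le\varepsilon|d|,\qquad|\tilde d-d|\le\varepsilon|d|,\qquad\int_0^1|\xi(U'(\tilde x+t\tilde d))-b|\,dt\le\varepsilon. \tag{13}$$

**Proof:** Dilating the box and the values of $U$ by the same factor leaves the range of $U'$ unchanged. So assume $|d|=1$. Let $d^{(i)}$ be the component of $d$ along the $x_i$ axis.

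If $d_y=0$, then $d_u\ne0$ and at least two of $d^{(1)},d^{(2)},d^{(3)}$ are nonzero. The $u$ parts of the first three axes are pairwise independent. Hence $\max_{i\le3}|\det(d^{(i)}_u,d_u)|>0$. By compactness there is a $\gamma$ such that this maximum is at least $\gamma$ whenever $|d_y|\le\gamma$. Let $i$ attain it.

The parallelogram
$$x+t_1d^{(i)}+t_2(d-d^{(i)}),\qquad0\le t_1,t_2\le1,$$
lies in the box. Its projection on the $u$ plane is a translate of $\overline\Omega$, with $T=(d_u^{(i)},\,d_u-d_u^{(i)})$. Both $T$ and $T^{-1}$ are $O(1)$, and on the parallelogram $y$ is an affine function of $u$ with slope $O(1)$. By (12), the restriction of $U$, regarded as a function of $u$, has derivative $G(w)+O(\sigma^{16})$. Lemma 3 applies with a $\Lambda$ depending only on $k$. With $b=\langle\xi\rangle$ it gives
$$\int_0^1\!\!\int_0^1|\xi-b|\,dt_1\,dt_2=O(1/R).$$

For $0<\delta\le\tfrac12$ consider the segments with $\tilde x=x+\tau d^{(i)}$, $0\le\tau\le\delta$, and $\tilde d=(1-\delta)d$. They lie in the parallelogram and sweep out area $\delta(1-\delta)$ in the $(t_1,t_2)$ square. On one of them the mean of $|\xi-b|$ is $O(1/(R\delta))$. Take $\delta$ small and then $R$ large. ∎

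## 3. Uniqueness for Nonlinear Equations

**Theorem 1.** An algorithm assigns to each $P$ a condition $\mathcal A_P$ on $n$ by $n$ matrices such that the following hold.

(a) The members of $\mathcal A_P$ are nonsingular, and they and their inverses are bounded independently of $P$.

(b) If $P$ has no integer zero and a $C^1$ mapping $a$ has $a'\in\mathcal A_P$ throughout a box, then $|a(x)-a(x')|\ge\tfrac12\gamma|x-x'|$ in that box.

(c) If $P$ has an integer zero, some polynomial mapping has $a'\in\mathcal A_P$ throughout $Q$ and is not one-to-one in $Q$.

**Proof:** Regard $p(u)=(3+u_1+iu_2)^{20}$ as a mapping of the plane. In $[-2,2]^2$ the singular values of $p'$ are at least $20$. Let $\varepsilon,\eta$ be small positive rationals, and take $R$ from Lemma 4. A matrix with first two rows $M_1$ and remaining rows $M_2$ belongs to $\mathcal A_P$ when
$$B:=\eta^{-1}(M_2-(0,I))\in\mathcal G,\qquad|M_1-(p'(\xi(B)),0)|<\varepsilon.$$
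The numbers $\varepsilon,\eta,R$ will not depend on $P$, so they can be built into the algorithm.

Such a matrix differs from $\operatorname{diag}(p'(\xi),I)$ by $O(\varepsilon+\eta)$. This gives (a).

For (b), write $a=(a_1,a_2)$, $d=x'-x$ and $U=(a_2-y)/\eta$. Then $U'\in\mathcal G$. If $|d_y|\ge\gamma|d|$, use
$$a_2(x')-a_2(x)=d_y+O(\eta|d|).$$
Otherwise take the segment of Lemma 4. Since $a'$ is bounded and $p'$ is Lipschitz in $[-2,2]^2$, (13) gives
$$a_1(x')-a_1(x)=a_1(\tilde x+\tilde d)-a_1(\tilde x)+O(\varepsilon|d|)=p'(b)d_u+O(\varepsilon|d|),$$
and here $|d_u|\ge|d|/2$. In both cases (b) follows for small $\varepsilon,\eta$.

For (c), take $U$ from Lemma 2 and put $a=(p(u),\,y+\eta U(u))$. Its derivative lies in $\mathcal A_P$ throughout $Q$. The points $u^\pm=(0,\pm3\tan(\pi/20))$ satisfy $p(u^+)=p(u^-)$ and $|u^\pm|<\tfrac12$. For small $\eta$ the two points $(u^\pm,-\eta U(u^\pm))$ lie in $Q$, and they have the same image. ∎

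**Corollary 1.** The univalent conditions on $n$ by $n$ matrices are not recursively enumerable. This remains true if the definition is restricted to the cube $Q$, to polynomial mappings, or to both.

**Proof:** Under each of these definitions, $\mathcal A_P$ is univalent exactly when $P$ has no integer zero. ∎

## 4. The Problem With One Equality Constraint

The bordered matrix (2) will be written as a pair $(A,H)$. The construction starts from the two functions

$$f_0(u)=-4u_1^3+u_1^2+2u_1+\frac{u_2^2}{1600},\qquad h_0(u)=\frac{u_2}{200}-u_1^2+\frac14. \tag{14}$$

Put $\kappa=\gamma^2/200$, and for $\xi\in[-2,2]^2$ define
$$A_0(\xi)=\bigl(-2\xi_1,\ \tfrac1{200},\ 0\bigr),\qquad H_0(\xi)=\operatorname{diag}\bigl(\kappa(1-24\xi_1),\ \tfrac{\kappa}{1000},\ \tfrac12I\bigr).$$

A nonzero null vector of $A_0(\xi)$ has the form $d=(t,400\xi_1t,d_y)$. For it,
$$d^TH_0(\xi)d=\kappa t^2(1-24\xi_1+160\xi_1^2)+\tfrac12|d_y|^2>0,$$
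because $24^2<4\cdot160$. For any $d$ with $|d_y|\ge\gamma|d|$,
$$d^TH_0(\xi)d\ge(\tfrac12\gamma^2-47\kappa)|d|^2\ge\tfrac14\gamma^2|d|^2.$$
By compactness there is a $\beta\in(0,1)$ such that, for all $\xi\in[-2,2]^2$,

$$d^TH_0(\xi)d\ge\beta|d|^2\quad\text{if}\quad|d_y|\ge\gamma|d|\ \text{ or }\ |A_0(\xi)d|\le\beta|d|. \tag{15}$$

**Theorem 2.** An algorithm assigns to each $P$ a condition $\mathcal K_P$ on the matrices (2) such that the following hold.

(a) All the $\mathcal K_P$ lie in one compact set, in which $A\ne0$ and $H$ is positive definite on the null space of $A$.

(b) Suppose $P$ has no integer zero. Let $C_x$ be any box, let $x^*\in C_x$ and $a(x^*,\alpha^*)=0$, and let $a'(x,\alpha^*)\in\mathcal K_P$ for all $x\in C_x$. Then every feasible point of (1) satisfies
$$f(x)\ge f(x^*)+\tfrac14\beta|x-x^*|^2.$$

(c) Suppose $P$ has an integer zero. There is a polynomial $f$ such that, with $h=h_0$, $C_x=Q$ and a constant right inverse, (i)–(iv) hold and $a'(C)\subset\mathcal K_P$. The set $N(z_0)$ consists of a single zero $(x^*,\alpha^*)$ of $a$, and some feasible point has the value $f(x^*)-\kappa$.

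**Proof:** Let $\varepsilon,\eta$ be small positive rationals, chosen anew and independently of $P$, and take $R$ from Lemma 4. Let $H_y$ denote the last $m$ rows of $H$. Define $\mathcal K_P$ by

$$B:=\eta^{-1}(H_y-(0,I))\in\mathcal G,\qquad|A-A_0(\xi(B))|<\varepsilon,\qquad H_0(\xi(B))\prec H\prec2I. \tag{16}$$

The matrix inequalities become strict polynomial inequalities on taking leading principal minors.

*Part (a).* Consider the pairs with $|A-A_0(\xi)|\le\varepsilon$ and $H_0(\xi)\preceq H\preceq2I$ for some $\xi\in[-2,2]^2$. They form a compact set. By (15) it has the stated properties when $\varepsilon<\min(\beta,1/200)$.

*Part (b).* Write $L(x)$ for $L(x,\alpha^*)$, and put $U=(\nabla_yL-y)/\eta$. By (16), $U'\in\mathcal G$ throughout $C_x$. Let $x\in C_x$ and $d=x-x^*\ne0$. It will be shown that

$$|h(x)|\le\varepsilon|d|\quad\text{implies}\quad L(x)-L(x^*)\ge\tfrac14\beta|d|^2. \tag{17}$$

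This contains (b), since $L=f$ at feasible points.

If $|d_y|\ge\gamma|d|$, then (17) follows from (15), (16), Taylor's formula and $L'(x^*)=0$.

Otherwise apply Lemma 4 to the points $x^*$ and $x$. As $h'$ is bounded, $h$ is $O(\varepsilon|d|)$ at both ends of the new segment. By (13) and (16),
$$h(\tilde x+\tilde d)-h(\tilde x)=A_0(b)\tilde d+O(\varepsilon|d|).$$
For small $\varepsilon$, therefore, $|A_0(b)\tilde d|\le\beta|\tilde d|$. Let $\xi(t)=\xi(U'(\tilde x+t\tilde d))$. Using (16), then (13), then (15),
$$\begin{aligned}L(\tilde x+\tilde d)-L(\tilde x)-L'(\tilde x)\tilde d&\ge\int_0^1(1-t)\,\tilde d^{\,T}H_0(\xi(t))\tilde d\,dt\\&\ge\tfrac12\beta|\tilde d|^2-O(\varepsilon|d|^2).\end{aligned}$$
The Hessian of $L$ is bounded and $L'(x^*)=0$. So the left side differs from $L(x)-L(x^*)$ by $O(\varepsilon|d|^2)$. This proves (17) for small $\varepsilon$.

*Part (c).* Take $U$ from Lemma 2, and subtract a constant so that $U(\tfrac12,0)=0$. Put
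$$f=\kappa f_0(u)+\tfrac12|y|^2+\eta\,y^TU(u).$$
Hypotheses (i) and (ii) are clear, since $h'=A_0(u)$. Take $h'^{\,\#}=(0,200,0)^T$. Then
$$f'h'^{\,\#}=\tfrac14\kappa u_2+200\eta\,y^T\partial_2U.$$
Thus $|\alpha|\le\kappa/4+O(\eta)$ in $C_\alpha$. Points with $y=0$ show that $0$ is interior to $C_\alpha$.

Throughout $C$ the matrix $B$ of (16) is $(U'(u),0)$. It lies in $\mathcal G$ and has $\xi(B)=u$. Moreover
$$H=\operatorname{diag}\bigl(\kappa(2-24u_1)+2\alpha,\ \tfrac\kappa{800},\ I\bigr)+O(\eta),$$
$$H-H_0(u)=\operatorname{diag}\bigl(\kappa+2\alpha,\ \tfrac\kappa{4000},\ \tfrac12I\bigr)+O(\eta).$$
The bounds of Lemma 2 do not depend on $P$ or $R$. One small $\eta$ therefore gives $a'(C)\subset\mathcal K_P$ for every $P$ with an integer zero. Hypothesis (iii) follows from (a).

Let $x^*$ be the point $u=(\tfrac12,0)$, $y=0$. There $h=0$ and $f'=0$. With $x_0=x^*$, the point $z_0=(x^*,0)$ is interior to $C$ and $N(z_0)=\{z_0\}$, so (iv) holds. Finally $f(x^*)=3\kappa/4$, while the feasible point $u=(-\tfrac12,0)$, $y=0$ has the value $-\kappa/4$. ∎

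The choice $x_0=x^*$ is only a convenience. The inverses in (iv) are bounded, so (iv) holds for every $x_0$ near $x^*$.

**Corollary 2.** For $n$ variables and one equality constraint, the sufficient conditions are not recursively enumerable. This remains true if the definition is restricted to the cube $Q$, to polynomial $f$ and $h$, or to both. Any algorithm which accepts only sufficient conditions therefore fails to accept infinitely many of them, however much time it is given.

**Proof:** By Theorem 2, under each of these definitions $\mathcal K_P$ is sufficient exactly when $P$ has no integer zero. If an algorithm missed only finitely many sufficient conditions, adding those to it would give an enumeration. ∎

Call a pair of polynomials $f,h$ a *counterexample* to $\mathcal K$ if, for some $x^*\in Q$ and some $\alpha^*$, one has $a(x^*,\alpha^*)=0$ and $a'(x,\alpha^*)\in\mathcal K$ throughout $Q$, but $x^*$ is not a global minimizer in $Q$.

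**Corollary 3.** For the conditions $\mathcal K$ which have a counterexample, no computable function of $\mathcal K$ bounds the least degree of one.

**Proof:** The existence of a counterexample of degree at most a given number is a first-order statement about real numbers. It is decidable by Tarski's theorem [13]. A computable bound, applied to $\mathcal K_P$, would thus decide whether $P$ has an integer zero. ∎

## 5. The Problem With One Inequality Constraint

Consider now

$$\text{minimize } f(x)\quad\text{subject to } h(x)\ge0,\ x\in C_x. \tag{18}$$

The bordered matrix does not record the multiplier, so a lower bound on the multiplier is assumed separately. Let $\varepsilon$ be as in Theorem 2, and fix a rational $\alpha_1\ge2\,\operatorname{diam}(Q)/\varepsilon$.

**Theorem 3.** Part (b) of Theorem 2 holds for Problem (18) on every box $C_x\subseteq Q$, provided $\alpha^*\ge\alpha_1$. Part (c) holds for Problem (18) with $\alpha^*=\alpha_1$, and its point $x^*$ is an isolated local minimizer of (18).

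**Proof:** For feasible $x$,
$$f(x)-f(x^*)=L(x)-L(x^*)+\alpha^*h(x).$$
If $h(x)\le\varepsilon|d|$, use (17). Otherwise $\alpha^*h(x)\ge2|d|^2$, while $L(x)-L(x^*)\ge-|d|^2$ because $H\succ-I$. This proves the first assertion.

For the second, replace $f$ by $f+\alpha_1h$. This translates $C_\alpha$ by $\alpha_1$. It changes neither the set $a'(C)$ nor the values of $f$ where $h=0$. The multiplier is now positive, so $x^*$ is an isolated local minimizer by [1, Corollary 1]. ∎

## 6. Discussion and Example

The functions (14) by themselves show that some condition beyond (i)–(iv) is needed. In $[-1,1]^2$, with the right inverse $(0,200)^T$, one has $C_\alpha=[-\tfrac14,\tfrac14]$. Along the null vector $(1,400u_1)$ the reduced Hessian is
$$2+2\alpha-24u_1+200u_1^2>0.$$
The test of [1] locates the minimizer $(\tfrac12,0)$, with value $\tfrac34$. The feasible set has a second component, which contains the point $(-\tfrac12,0)$ with value $-\tfrac14$. The further variables of Section 4 permit this behavior exactly when $P$ has an integer zero.

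The restriction to boxes matters. If a condition on a Jacobian is required to work in *every* compact convex set, then averaging, the method of [1, Section 5], is the final test. The following lemma is an instance of one-dimensional convex integration [14], and no novelty is claimed for it.

**Lemma 5.** Let $\mathcal A$ be an open set of square matrices. Every $C^1$ mapping with $a'\in\mathcal A$ throughout a compact convex set is one-to-one there if and only if no connected component of $\mathcal A$ has a singular matrix in its convex hull.

**Proof:** The mean of $a'$ along a segment lies in the convex hull of one component. This proves sufficiency.

Conversely, let $\bar M=\sum\theta_iM_i$ be a convex combination of members of one component, with $\bar Md=0$ and $|d|=1$. Take a smooth path in that component through the $M_i$. Parametrize it on $[0,1]$ so that it rests at $M_i$ for a time close to $\theta_i$. Its mean is then as close to $\bar M$ as desired, while its image is a fixed compact subset of $\mathcal A$. Adding a small constant gives a path $M(t)$ in $\mathcal A$ with mean $\bar M$. For $v\perp d$ put
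$$a(td+v)=\int_0^tM(\tau)d\,d\tau+M(t)v.$$
Then $a'=M(t)+M'(t)vd^T$ lies in $\mathcal A$ throughout a thin cylinder about the segment from $0$ to $d$, and $a(0)=a(d)$. ∎

The components of a semialgebraic set can be computed [13]. By the theorems of Carathéodory and Tarski, the criterion of Lemma 5 is therefore decidable for conditions. Passing from all convex sets to boxes, the step which makes the theorem of Gale and Nikaidô possible, turns a decidable question into an undecidable one.

The results have three limits. They concern the validity of conditions, and any single program with rational polynomial data remains decidable by Tarski's theorem. The dimension $n=8k+15$ is large, and nothing is asserted for small $n$. Finally, the sets $\mathcal K_P$ become very narrow as $\sigma\to0$, and the proof uses $\sigma>0$. It does not cover their closures, or enclosures made of finitely many interval matrices.
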